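\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}

\title{The minimal discrepancy of universal driver sequences\\ in Markov chain quasi-Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The driver sequence of a Markov chain quasi-Monte Carlo algorithm is usually chosen without knowledge of the chain. We study how good such a sequence can be in the worst case over all chains with at most $w$ states, mixing time at most $\tau$, and an update function which distinguishes $q=2^b$ input values. Let $w$ be large and $C\log_q(wq)\le\tau\le 2^{w/8}$. For sample sizes $n\le q^{c\min\{\tau,\sqrt w\}}$ the minimal discrepancy has the exact order $\min\{1,\sqrt{\tau wq\log w/n}\}$. For randomized drivers the minimal root mean square error has the exact order $\min\{1,\sqrt{\tau/n}\}$ for all $n\le e^{cwq}$. Independent random numbers attain both orders. If $q\ge w$, the second range is optimal up to a factor $\log w$ in the exponent, because some deterministic driver has discrepancy at most $w^{Cwq}\log(2n)/n$. Finally, constructing good universal drivers in polynomial time is equivalent to an open problem on pseudorandom generators for read-once branching programs.
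\end{abstract}

\noindent\emph{Keywords:} Markov chain Monte Carlo, uniform ergodicity, discrepancy, lower bounds, pseudorandom generators.

\section{Introduction}

A Markov chain Monte Carlo algorithm estimates $\pi(A)$ by the fraction of time which a trajectory $x_i=\varphi(x_{i-1};u_i)$ spends in $A$. Here $\pi$ is the stationary distribution, $\varphi$ is the update function and $u_1,u_2,\dots$ is the driver sequence. Independent uniform inputs give an error of order $n^{-1/2}$ after $n$ steps. Markov chain quasi-Monte Carlo tries to do better with more evenly distributed inputs, and experiments show large gains for some samplers \cite{OT,Tr}.

Consistency for completely uniformly distributed drivers is known on finite state spaces \cite{Che,OT} and, under contraction assumptions, on continuous ones \cite{CDO}. Faster rates have been proved under strong smoothness and contraction assumptions \cite{Ch,Liu}; see \cite[Section~9.2]{Ow} for a recent account. Dick, Rudolf and Zhu \cite{DRZ} assume only uniform ergodicity. They show that each such chain has a driver whose discrepancy decays at almost the Monte Carlo rate, and they leave explicit constructions open. Dick and Rudolf \cite{DR} obtain almost the rate $n^{-1}$ when any state can be reached in one step. On finite state spaces rotor walks give the rate $n^{-1}$ \cite{HP}.

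In \cite{DR,DRZ,HP} the driver depends on the chain. In practice it is taken from a table or a generator and has to serve many chains. This raises two questions. Can such a \emph{universal} driver improve on independent random numbers under uniform ergodicity alone? Can a good one be constructed explicitly?

We consider all chains with at most $w$ states and mixing time at most $\tau$ whose update function reads $b$ binary digits of its input, and we put $q=2^b$. Let $D_n$ be the smallest worst-case discrepancy of a deterministic driver of length $n$. Let $R_n$ be the smallest worst-case root mean square error of a randomized driver for a single test set. Suppose that $w$ is large and $C\log_q(wq)\le\tau\le2^{w/8}$. Theorems~\ref{thm:sharp} and~\ref{thm:persist} show that
\begin{align*}
D_n&\asymp\min\Big\{1,\sqrt{\frac{\tau\,wq\log w}{n}}\Big\}&&\text{for } n\le q^{c\min\{\tau,\sqrt w\}},\\
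R_n&\asymp\min\Big\{1,\sqrt{\frac{\tau}{n}}\Big\}&&\text{for } n\le e^{cwq},
\end{align*}
with absolute constants. The first formula holds in the whole second range up to a factor $\sqrt{\log w\,\log(2n)}$. Both orders are attained by independent random numbers. The first formula is a Markov chain counterpart of the tractability bound in \cite{HNWW}, with a matching lower bound.

The Monte Carlo rate does not last forever. For $q\ge w$, Theorem~\ref{thm:fast} gives $D_n\le w^{Cwq}\log(2n)/n$. In this case universal drivers pass from the rate $n^{-1/2}$ to almost $n^{-1}$ at a sample size whose logarithm is $wq$, up to a factor of order $\log w$. Note that $wq$ is the number of entries in the table of $\varphi$.

The results have limits. They are worst-case statements and do not contradict the gains seen for particular smooth samplers. Also, we do not construct good universal drivers in polynomial time. Theorem~\ref{thm:explicit} shows that this task is equivalent to a long-standing open problem in derandomization. Unconditionally we only obtain explicit drivers of quasi-polynomial length.

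The closest earlier problem that we know concerns universal traversal sequences, which have to visit every vertex of every labelled graph of a given size and degree. Our Monte Carlo upper bound is the union bound argument used for that problem in \cite{AKLLR} and for discrepancy in \cite{DRZ}. Two-sheeted covers were used for lower bounds on traversal sequences in \cite{BRT}, and they reappear in Theorem~\ref{thm:persist}. Other borrowed ideas are credited where they are used.

Section~\ref{sec:back} fixes the notation. Section~\ref{sec:low} proves the optimality of random drivers, and Section~\ref{sec:fast} proves the faster rate. Section~\ref{sec:expl} treats explicit constructions. The appendices contain the proofs of three probabilistic estimates.

\section{Background and notation}\label{sec:back}

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

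\subsection{Markov chains}

Let $G$ be a finite set and $q=2^b\ge2$. We consider update functions $\varphi(x;u)$ which depend on $u\in[0,1)$ only through its first $b$ binary digits. Any partition of $[0,1]^s$ into $q$ cells of equal volume would serve as well. An input is therefore a \emph{letter} of $\Sigma=\{0,1\}^b$, and a driver is a \emph{word} $u\in\Sigma^n$. We write $x\cdot v$ for the state reached from $x$ by reading the word $v$. The transition kernel is $K(x,y)=q^{-1}|\{a\in\Sigma:x\cdot a=y\}|$.

\begin{definition}
For integers $w\ge2$ and $\tau\ge1$ let $\cC=\cC(w,q,\tau)$ be the set of update functions on state spaces $G=\{1,\dots,w'\}$, $w'\le w$, whose kernel has a stationary distribution $\pi$ with
\[
\max_{x\in G}\|K^\tau(x,\cdot)-\pi\|_{\rm tv}\le1/4 .
\]
\end{definition}

The quantity $\max_{x,x'}\|K^j(x,\cdot)-K^j(x',\cdot)\|_{\rm tv}$ is submultiplicative in $j$. Hence for $\varphi\in\cC$
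\begin{equation}\label{eq:mix}
\max_x\|K^j(x,\cdot)-\pi\|_{\rm tv}\le\max_{x,x'}\|K^j(x,\cdot)-K^j(x',\cdot)\|_{\rm tv}\le2^{-\lfloor j/\tau\rfloor}.
\end{equation}
In the terminology of \cite{DRZ}, the kernel is uniformly ergodic with $(\alpha,M)=(2^{-1/\tau},2)$. Conversely, uniform ergodicity with $(\alpha,M)$ and $M\ge1$ allows $\tau=\lceil\log(4M)/(1-\alpha)\rceil$.

\subsection{Discrepancy}

For $\varphi\in\cC$, $x\in G$, $A\subseteq G$ and $u\in\Sigma^n$ the local discrepancy is
\[
\Delta(u;\varphi,x,A)=\frac1n\sum_{i=1}^n1_A(x\cdot u_1\cdots u_i)-\pi(A).
\]
The number $d$ of triples $(\varphi,x,A)$ satisfies $d\le w\cdot w^{wq}\cdot w\cdot2^w\le w^{2wq}$.

\begin{definition}
The \emph{universal discrepancy} of $u$ is $D(u)=\max_{\varphi,x,A}|\Delta(u;\varphi,x,A)|$. We put
\[
D_n=\min_{u\in\Sigma^n}D(u),\qquad
R_n=\inf_U\max_{\varphi,x,A}\big(\E\,\Delta(U;\varphi,x,A)^2\big)^{1/2},
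\]
where $U$ runs through all random elements of $\Sigma^n$.
\end{definition}

No assumption is made on the distribution of $U$. In particular $R_n\le D_n$.

\section{On the optimality of random driver sequences}\label{sec:low}

\subsection{Monte Carlo rate of convergence}

The following Hoeffding inequality is of a known type, see \cite{Pa}. Appendix~\ref{app:hoef} contains the short proof.

\begin{lemma}\label{lem:hoef}
Let $\varphi\in\cC$, let $n\ge\tau$ and let $U$ be uniform on $\Sigma^n$. Then for all $x$, $A$ and $t>0$
\[
\P\big(|\Delta(U;\varphi,x,A)|\ge2\tau/n+t\big)\le2\exp\big(-nt^2/(9\tau)\big).
\]
\end{lemma}

\begin{proposition}\label{prop:up}
Let $U$ be uniform on $\Sigma^n$. Then $\E\,\Delta(U;\varphi,x,A)^2\le C\tau/n$ for every triple $(\varphi,x,A)$. Moreover, with probability at least $1-w^{-wq}$,
\[
D(U)\le C\sqrt{\tau\,wq\log w/n}.
\]
\end{proposition}

\begin{proof}
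Both bounds are trivial for $n<\tau$. For $n\ge\tau$ the first follows by integrating the tail bound of Lemma~\ref{lem:hoef}. The second follows from a union bound over the $d\le w^{2wq}$ triples.
\end{proof}

\subsection{A family of test chains}\label{sec:chains}

For the lower bounds we assume that
\begin{equation}\label{eq:A}
w\ge C_0\qquad\text{and}\qquad C_0\log_q(wq)\le\tau\le2^{w/8},
\end{equation}
where $C_0$ is a sufficiently large absolute constant. The chains defined below wait for a rare signal, compute a sign from the next few letters, and keep this sign until it is recomputed.

Let $T=2^\kappa$ be the power of two in $(\tau/256,\tau/128]$, and put $k=\lceil\kappa/b\rceil$. By \eqref{eq:A} we have $k\le w/8$ and $2k\le T/8$. Fix $\theta\in\{0,1\}^\kappa$. A \emph{signal} is a block of $k$ consecutive letters whose digits begin with $\theta$. Thus $\theta$ prescribes $k-1$ whole letters and at least one digit of the last letter. Signals can be detected by a \emph{matcher} with states $0,\dots,k-1$. Its state is the length of the longest suffix of its input which is a prefix of the $k-1$ prescribed letters.

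A \emph{reader} of length $\ell$ is a layered automaton with one initial node which reads a word $v\in\Sigma^\ell$ and outputs a sign $s(v)\in\{\pm1\}$. Its \emph{size} is the number of nodes in the layers $0,\dots,\ell-1$. We write $\bar s$ for the mean of $s$ over $\Sigma^\ell$.

From $\theta$ and a reader we build a chain with states $(y,\xi)$. Here $\xi\in\{\pm1\}$, and $y$ is a matcher state or a node of the reader. The matcher runs until it detects a signal, at which moment $y$ becomes the initial node of the reader. The reader then consumes the next $\ell$ letters $v$, which we call a \emph{window}. With the last of these letters $y$ returns to the matcher state $0$, and $\xi$ is replaced by
\[
s(v)\quad\text{(type I)}\qquad\text{or}\qquad \xi\,s(v)\quad\text{(type II)}.
\]
At all other times $\xi$ is unchanged. The test set is $A_+=\{\xi=1\}$.

\begin{lemma}\label{lem:chain}
Assume \eqref{eq:A}, and let the reader have length $\ell\le T/8$ and size at most $3w/8$. Then the chain of type I belongs to $\cC$, and $\pi(A_+)=(1+\bar s)/2$. If $|\bar s|\le1/2$, then the chain of type II belongs to $\cC$, and $\pi(A_+)=1/2$.
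\end{lemma}

\begin{proof}
There are at most $2(k+3w/8)\le w$ states. Start two copies of the chain anywhere and feed them the same independent uniform letters. Let $t^*$ be the time at which the first signal among these letters ends. A signal ends at a given time $t\ge k$ with probability $1/T$, so $\P(t^*\le\ell+2k)\le1/4$.

Given a signal ending at $t$, a signal ending at $t+j$ with $0<j<k$ has probability at most $2^{-j}$, since each of the $j$ new letters has a prescribed digit. Signals further apart are independent. Hence the number $X$ of signals in the first $12T+k$ letters satisfies $\operatorname{Var}X\le3\E X$ and $\E X\ge12$. By Chebyshev's inequality $\P(X=0)\le1/4$. So $\ell+2k<t^*\le12T+k$ with probability at least $1/2$.

Consider this event. Before $t^*$ a copy can be reading only if it started in the reader, or if its initial matcher state caused a detection before time $k$. In both cases it has finished by time $\ell+k$, which is before the first signal begins. Therefore both copies enter the reader at time $t^*$. For type I they coincide at time $t^*+\ell$. The same holds for type II if their signs agree. If the signs differ, we give the copies independent windows, which is a valid coupling because $t^*$ is a stopping time. They then coincide at time $t^*+\ell$ with probability $(1-\bar s^2)/2\ge3/8$.

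Thus the copies can be coupled within $13T$ steps with probability at least $3/16$. Since $(13/16)^7<1/4$ and $91T\le\tau$, both chains belong to $\cC$.

Start the chain in the matcher state $0$ and use independent uniform letters. Then the windows are uniform and independent of the times at which they are read. This gives $\pi(A_+)$ for type I. For type II the kernel is invariant under $\xi\mapsto-\xi$, and $\pi$ is unique.
\end{proof}

Now fix a driver $u\in\Sigma^n$ and start in $(0,\xi_0)$. Let $v_1,\dots,v_J$ be the completed windows, and let $\xi_j$ be the sign after the $j$th of them. Let $a_j$ be the fraction of times $i\in\{1,\dots,n\}$ at which exactly $j$ windows have been completed. Then $a_j\ge0$, $\sum_ja_j=1$ and
\begin{equation}\label{eq:rep}
2\Delta\big(u;\varphi,(0,\xi_0),A_+\big)=\sum_{j=0}^Ja_j\xi_j-\big(2\pi(A_+)-1\big).
\end{equation}
The quantities $J$, $v_j$ and $a_j$ depend only on $u$, $\theta$ and $\ell$. We may therefore choose the reader after seeing them. Also, $J$ is at most the number of signals in $u$. Each block of $k$ letters is a signal for exactly one $\theta$, so
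\begin{equation}\label{eq:J}
\frac1T\sum_{\theta}J\le\frac nT.
\end{equation}

We use the following part of a reader twice. Let $W$ be the largest power of two not exceeding $w/32$, and let $\ell_1=\lceil\log_qW\rceil+1\le2\log_q(wq)$. The \emph{address tree} reads $\ell_1$ letters and determines their last $\log_2(Wq)$ digits, which we call the \emph{address}. The address of a uniform word is uniform on a set of $Wq$ elements. The layers of the tree at least double in size, and layer $\ell_1-1$ has $W$ nodes. So the tree has at most $2W$ nodes, not counting its leaves.

\subsection{Exact order of the minimal discrepancy}

An automaton with $w$ states can assign arbitrary signs to about $wq\log w$ classes of words, see \cite{IT}. This alone does not give the lower bound, because a driver can visit all classes equally often. We destroy this balance by multiplying with a random sign that depends on the preceding letters. The sign is obtained by iterating the sketch of \cite{CCF}; related iterations for tensors appear in \cite{Ahle}. The next lemma is proved in Appendix~\ref{app:sketch}.

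\begin{lemma}\label{lem:sketch}
For every $r\ge1$ there is a random reader of length $r$ and size at most $4r^2$ whose output $\sigma$ satisfies
\[
\E\Big|\sum_{p\in\Sigma^r}\sigma(p)\mu(p)\Big|\ge\frac13\|\mu\|_2\qquad\text{for all }\mu\colon\Sigma^r\to\mathbb R .
\]
\end{lemma}

\begin{theorem}\label{thm:sharp}
Assume \eqref{eq:A}, and let $1\le n\le q^{c\min\{\tau,\sqrt w\}}$. Then
\[
c\min\Big\{1,\sqrt{\frac{\tau\,wq\log w}{n}}\Big\}\le D_n\le C\min\Big\{1,\sqrt{\frac{\tau\,wq\log w}{n}}\Big\}.
\]
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:up}. For the lower bound put $r=\lceil\log_q(2n)\rceil$, and let $L=2^t$ be the largest power of two not exceeding $\frac12\log_2w$. We use windows of length $\ell=r+\ell_1+\lceil t/b\rceil$. For small $c$ and large $C_0$ we have $\ell\le T/8$ and $4r^2\le w/8$.

Let $p\in\Sigma^r$ consist of the first $r$ letters of a window. The next $\ell_1$ letters determine an address $e$. Let $\zeta\in\{0,1\}^t$ consist of the first $t$ digits after that. We call $z=(e,\zeta)$ the \emph{cell} of the window. The number of cells is
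\[
Z=WqL\ge c\,wq\log w .
\]
For a uniform window the pair $(p,z)$ is uniform.

\emph{Step 1: the readers.} Let $\sigma$ be the output of a reader as in Lemma~\ref{lem:sketch}, or let $\sigma\equiv1$. Let $f$ be an arbitrary sign function on the cells. We claim that $s=\sigma(p)f(z)$ has a reader of size at most $3w/8$. It first computes $\sigma(p)$ and then runs one of two copies of the address tree, according to this sign. With the last letter of the address it moves to a node labelled by the function $\zeta\mapsto\sigma(p)f(e,\zeta)$. Each further letter replaces this function by its restriction to the digits just read. The last part needs at most $\sum_{i=1}^t2^{2^i}\le2\cdot2^L\le2\sqrt w$ nodes. So the size is at most $4r^2+4W+2\sqrt w\le3w/8$.

\emph{Step 2: the local discrepancy.} Fix $u\in\Sigma^n$. By \eqref{eq:J} we can choose $\theta$ with $J+1\le N:=\lfloor n/T\rfloor+1$. Take an arbitrary extra window $v_0$, and start the chain of type I with $\xi_0=s(v_0)$. Let $\nu$ be the probability measure which puts mass $a_j$ on the pair $(p,z)$ of $v_j$, for $0\le j\le J$. It has at most $N$ support points and does not depend on $\sigma$ or $f$. Put $\mu(p,z)=\nu(p,z)-1/(q^rZ)$. Lemma~\ref{lem:chain} and \eqref{eq:rep} give $2\Delta=\sum_{p,z}\sigma(p)f(z)\mu(p,z)$. The best choice of $f$ yields
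\begin{equation}\label{eq:l1}
2D(u)\ge\sum_z\Big|\sum_p\sigma(p)\mu(p,z)\Big|
\end{equation}
for each $\sigma$ admitted in Step 1.

\emph{Step 3: the choice of $\sigma$.} Let $N_z$ be the number of support points of $\nu$ in the cell $z$. Call $z$ \emph{crowded} if $N_z>4N/Z$. At most a quarter of the cells are crowded. If they carry $\nu$-mass at least $1/2$, then \eqref{eq:l1} with $\sigma\equiv1$ gives $D(u)\ge1/8$.

Otherwise the other cells carry mass at least $1/2$. For such a cell, the Cauchy--Schwarz inequality on its $N_z$ support points gives
\[
\sqrt{4N/Z}\;\|\mu(\cdot,z)\|_2\ge\sum_p\nu(p,z)-\frac{N_z}{q^rZ}.
\]
We have $N\le2n\le q^r$ and $Z\ge4$. Summing over the cells which are not crowded, we obtain
\[
\sum_z\|\mu(\cdot,z)\|_2\ge\Big(\frac12-\frac14\Big)\sqrt{\frac Z{4N}} .
\]
Taking the expectation in \eqref{eq:l1} and applying Lemma~\ref{lem:sketch} to each cell gives $D(u)\ge\frac1{48}\sqrt{Z/N}$. Since $N\le1+256n/\tau$, the assertion follows in both cases.
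\end{proof}

\begin{remark}
Let $0<\varepsilon<c$. In the range of Theorem~\ref{thm:sharp}, the shortest driver with $D(u)\le\varepsilon$ has length of order $\tau\,wq\log w/\varepsilon^2$. For $q\ge w$ and fixed $a$, this range contains all $n\le(wq)^a$ once $\tau$ and $w$ exceed a constant depending on $a$.
\end{remark}

\subsection{Persistence of the Monte Carlo rate}

For larger $n$ we use chains of type II. Their sign depends on the entire past, although they mix quickly. The next lemma is a version of the classical lower bound for small-bias sets \cite{Al,AGHP}, with weights and an exceptional set. It is proved in Appendix~\ref{app:mom}. A \emph{character} of $\{\pm1\}^E$ is a product of some of the coordinates.

\begin{lemma}\label{lem:mom}
Let $F$ be a convex combination of at most $N$ characters of $\{\pm1\}^E$. Let $h$ be uniform on $\{\pm1\}^E$, and let $\cH\subseteq\{\pm1\}^E$ satisfy $\P(h\notin\cH)\le2e^{-\gamma}$. Then
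\[
\E\big[F(h)^21_{\cH}(h)\big]\ge\frac1N-2e^{-\gamma}.
\]
If $\log(4N)\le\gamma/2$, then also
\[
\max_{h\in\cH}|F(h)|\ge c\min\Big\{1,\sqrt{\frac{\gamma}{N\log(4N)}}\Big\}.
\]
\end{lemma}

\begin{theorem}\label{thm:persist}
Assume \eqref{eq:A}, and let $1\le n\le e^{cwq}$. Then
\[
c\min\{1,\sqrt{\tau/n}\}\le R_n\le C\min\{1,\sqrt{\tau/n}\}
\qquad\text{and}\qquad
D_n\ge c\min\Big\{1,\sqrt{\frac{\tau\,wq}{n\log(2n)}}\Big\}.
\]
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:up}. For $h\in\{\pm1\}^{Wq}$ let the reader be the address tree, with output $h(e)$ at the address $e$. Let $\cH$ be the set of those $h$ whose mean has modulus at most $1/2$. By Hoeffding's inequality Lemma~\ref{lem:mom} applies with $\gamma=Wq/8$. For small $c$ we have $\log(8n)\le\gamma/2$.

For $h\in\cH$ the chain of type II belongs to $\cC$. Start it with $\xi_0=1$. Then $\xi_j$ is the product of the values of $h$ at the addresses of $v_1,\dots,v_j$, so it is a character in $h$. By \eqref{eq:rep} we have $2\Delta=F(h)$, where $F$ is a convex combination of $J+1$ characters.

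For a deterministic driver choose $\theta$ with $J+1\le N=\lfloor n/T\rfloor+1\le2n$. The second part of Lemma~\ref{lem:mom} gives the bound on $D_n$.

For a random driver $U$, \eqref{eq:J} provides a fixed $\theta$ with $\E J\le n/T$. By the first part of Lemma~\ref{lem:mom} and Jensen's inequality,
\[
\E_h\big[1_\cH(h)\,\E_UF(h)^2\big]\ge\frac1{1+n/T}-2e^{-\gamma}\ge\frac1{2(1+n/T)}.
\]
Hence $\E_UF(h)^2$ is at least this large for some $h\in\cH$.
\end{proof}

The chains used so far are not reversible. The persistence of the Monte Carlo rate does not depend on this.

\begin{proposition}\label{prop:sym}
Let $q\ge w\ge512$ and $n\le e^{cwq}$. The two lower bounds of Theorem~\ref{thm:persist} hold for $\tau=2$, even if $\cC$ is restricted to chains with a symmetric kernel.
\end{proposition}

\begin{proof}
Let $V$ be the largest power of two not exceeding $w/2$. Write a letter as $(y',v)$ with $1\le y'\le V$ and $1\le v\le q/V$. Let $h$ assign a sign to each pair $(\{y,y'\},v)$, and define
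\[
(y,\xi)\cdot(y',v)=\big(y',\ \xi\,h(\{y,y'\},v)\big).
\]
The kernel is symmetric, so the uniform distribution is stationary. With $H(y,y')=q^{-1}\sum_vh(\{y,y'\},v)$ we have
\[
K^2\big((y,\xi),(y',\xi')\big)=\tfrac12\big(V^{-1}+\xi\xi'H^2(y,y')\big).
\]
Each row of $H$ has Euclidean norm at most $V^{-1/2}$, so each row of $H^2$ has $\ell_1$-norm at most the spectral norm $\|H\|$. Thus the chain belongs to $\cC(w,q,2)$ if $\|H\|\le1/2$.

Let $h$ be uniform. For a unit vector $x$, the form $x^\top Hx$ is a sum of independent signs whose squared coefficients add up to at most $2/(Vq)$. Hence $\P(|x^\top Hx|>1/4)\le2e^{-Vq/64}$. The sphere has a $1/4$-net with at most $9^V$ points, and $\|H\|$ is at most twice the maximum of $|x^\top Hx|$ on this net. Since $q\ge512$, we get $\P(\|H\|>1/2)\le2e^{-Vq/128}$.

If we start with $\xi=1$, the sign at each time is a character in $h$. Now apply Lemma~\ref{lem:mom} as before, with $N=n$ and $\gamma=Vq/128$.
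\end{proof}

\begin{remark}
The proofs use only that the time weights are nonnegative and add up to one. All lower bounds in this section therefore remain true for weighted averages with such weights, provided the weights do not depend on the chain. This covers burn-in and thinning.
\end{remark}

\section{On the existence of faster driver sequences}\label{sec:fast}

For fixed $w$ and $q$ one could run a rotor walk \cite{HP} on the product of all chains in $\cC$. That product has doubly exponentially many states. We show that a singly exponential constant suffices, which nearly matches Theorem~\ref{thm:persist} for $q\ge w$.

\begin{theorem}\label{thm:fast}
For all $w\ge2$, $q=2^b\ge2$, $\tau\ge1$ and $n\ge1$ we have
\[
D_n\le\tau\,q^{w^2}w^{Cwq}\,\frac{\log(2n)}{n}.
\]
\end{theorem}

\begin{proof}
The plan is to find a random periodic input whose drift has almost zero mean in every chain. Carath\'eodory's theorem then replaces it by a few periodic inputs, which we run one after another.

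For a triple $(\varphi,x,A)$ let $g=\sum_{j\ge0}(K^j1_A-\pi(A))$. Then $g-Kg=1_A-\pi(A)$, and $|g|\le2\tau$ by \eqref{eq:mix}. Put $\psi(y,a)=g(y\cdot a)-Kg(y)$. We have $|\psi|\le4\tau$, and $\psi(y,\cdot)$ has mean zero for each $y$. Along a trajectory $x_0,\dots,x_n$,
\begin{equation}\label{eq:poisson}
n\Delta=\sum_{i=1}^n\psi(x_{i-1},u_i)+Kg(x_0)-Kg(x_n).
\end{equation}
So it suffices to control the sums of $\psi$. Put $\omega=w!$. For every word $v$, the word $v^\omega$ acts as an idempotent map in every chain.

\emph{Step 1: collapsing words.} The \emph{rank} of $v$ in a chain is $|G\cdot v|$. Call $v$ \emph{collapsing} if it has the smallest possible rank in every chain of $\cC$. The rank of a word is at most the rank of any block of consecutive letters in it.

If $v$ does not have minimal rank in a given chain, then a word of minimal rank merges two states of $G\cdot v$. A shortest word which merges these two states never repeats a pair of states, so its length is at most $w^2$. Thus $w^2$ further uniform letters lower the rank with probability at least $q^{-w^2}$. Splitting a uniform word of length $m$ into $w$ parts, we see that it fails to be collapsing with probability at most $dw\exp(-\lfloor m/w^3\rfloor q^{-w^2})$. We can therefore fix
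\[
m\le q^{w^2}w^{Cwq}\log(2n)
\]
such that this probability is at most $1/(2n(m+1))$.

By the same argument each chain has a word of minimal rank and length at most $w^3$. Let $e$ be the $\omega$th power of the concatenation of these words. Then $e$ is collapsing, $|e|\le\omega dw^3$, and in each chain $e$ fixes the set $S=G\cdot e$ pointwise. By minimality of the rank, every word acts injectively on $S$. In particular every word of the form $ve$ permutes $S$. These permutations form a group $\Gamma_\varphi$.

\emph{Step 2: a random word which spreads the state over $S$.} By \eqref{eq:mix} each chain has exactly one closed communicating class $G_0$. Some word $v$ maps all of $G$ into $G_0$, since we can move the states there one at a time. Hence $S=G\cdot ve\subseteq G_0$. For $x,y\in S$ there is then a word $v$ with $x\cdot v=y$, and so $x\cdot ve=y$. Thus $\Gamma_\varphi$ is transitive on $S$.

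There are at most $w^w$ maps of $G$ into itself. So each element of $\Gamma_\varphi$ is given by a word $ve$ with $|v|\le w^w$. Independently for each $\varphi\in\cC$, choose such a word for a uniform element of $\Gamma_\varphi$. Let $z$ be the concatenation of these words. Then $|z|\le d(w^w+|e|)$. In each chain $z$ acts on $S$ as a product of independent elements of $\Gamma_\varphi$, one of which is uniform. Hence $x\cdot z$ is uniform on $S$ for every $x\in S$.

\emph{Step 3: periodic inputs.} Let $v=v_0\cdots v_m$ be uniform on $\Sigma^{m+1}$ and independent of $z$. Let $v^{(t)}=v_{t+1}\cdots v_mv_0\cdots v_{t-1}$ be the word formed by the $m$ letters which precede $v_t$ cyclically. Call $v$ \emph{good} if all $v^{(t)}$ are collapsing. By Step 1 this has probability at least $1-1/(2n)$.

For a triple $(\varphi,x,A)$ with $x\in S$, consider the path which starts at $x\cdot zv^\omega$ and reads $v^\omega$. It is closed, because $v^\omega$ is idempotent. Let $\beta(z,v)$ be the vector, indexed by these triples, whose entry is the average of $\psi$ along this path.

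Fix a good $v$ and put $S_t=G\cdot v^{(t)}$, so that $|S_t|=|S|$. Whenever the path is about to read $v_t$, its state is the image of $x\cdot z$ under a word which ends with $v^{(t)}$. This word maps $S$ injectively into $S_t$, and hence onto $S_t$. So the state is uniform on $S_t$, and the corresponding entry of $\E_z\beta(z,v)$ equals
\[
\frac1{m+1}\sum_{t=0}^m\frac1{|S_t|}\sum_{y\in S_t}\psi(y,v_t).
\]
This expression is defined for all $v$ and is bounded by $4\tau$. Its mean over all $v$ is zero, since $v_t$ is independent of $S_t$. Therefore $\bar\beta=\E[\beta(z,v)\mid v\text{ is good}]$ satisfies $\|\bar\beta\|_\infty\le4\tau/n$.

\emph{Step 4: the driver.} By Carath\'eodory's theorem there are pairs of words $(z_i,p_i)$ and convex weights $\alpha_i$, $0\le i\le d$, with $\bar\beta=\sum_i\alpha_i\beta(z_i,p_i)$. Here $z_i$ is a value of $z$ and $p_i\in\Sigma^{m+1}$. Put $j_i=\lceil\alpha_in/(\omega(m+1))\rceil$ and
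\[
\lambda_i=z_i\,p_i^{\omega}\;p_i^{\omega j_i}\;e\,\big(z_i\,p_i^\omega\,e\big)^{\omega-1}.
\]
The word $\lambda_i$ acts like $(z_ip_i^\omega e)^\omega$, so it fixes $S$ pointwise in every chain. Now read $e\lambda_0\lambda_1\cdots\lambda_d$ from any starting point $x_0$. Each $\lambda_i$ is entered at the same state $x=x_0\cdot e\in S$. The block $p_i^{\omega j_i}$ contributes $j_i\omega(m+1)\beta(z_i,p_i)$ to the sum of $\psi$. Together these blocks contribute $n\bar\beta$, up to a rounding error of at most $4\tau(d+1)\omega(m+1)$.

The number of all other letters is at most $Q=q^{w^2}w^{Cwq}\log(2n)$, and we may assume $(d+1)\omega(m+1)\le Q$. The word thus has length between $n$ and $n+2Q$. Let $u$ consist of its first $n$ letters. Then \eqref{eq:poisson} gives $nD(u)\le C\tau Q$.
\end{proof}

\begin{corollary}
Assume \eqref{eq:A} and $q\ge w$. For each $\eta\in(0,1/2)$ there is a constant $C_\eta$ such that
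\[
D_n\ge R_n\ge c\,n^{-1/2}\quad\text{if }\log n\le c\,wq,
\qquad
R_n\le D_n\le n^{-1+\eta}\quad\text{if }\log n\ge C_\eta\,wq\log w .
\]
\end{corollary}

\begin{proof}
The first bound follows from Theorem~\ref{thm:persist}. For $q\ge w\ge3$ we have $q^w\le w^q$, and $\tau\le2^w$ by \eqref{eq:A}. So Theorem~\ref{thm:fast} gives $D_n\le w^{Cwq}\log(2n)/n$, which implies the second bound.
\end{proof}

\section{On explicit driver sequences}\label{sec:expl}

A \emph{read-once branching program} of length $L$ and width $B$ is a layered automaton with at most $B$ nodes per layer which reads $L$ bits and then accepts or rejects. A list of strings \emph{fools} it with error $\eta$ if the fraction of accepted entries is within $\eta$ of the acceptance probability of a uniform string. Nisan \cite{Ni} gave a list of size $\exp(O(\log L\cdot\log(LB/\eta)))$ which fools all such programs and can be computed in time polynomial in its size. Whether lists of polynomial size can be computed in polynomial time is a well-known open problem. Traversal sequences were derived from such lists in \cite{BNS,Ni}, and the first half of the next proof adapts that idea.

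\begin{theorem}\label{thm:explicit}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] A deterministic algorithm, given $w$, $q$, $\tau$ and $\varepsilon\in(0,1/2]$, computes a driver with $D(u)\le\varepsilon$ in time polynomial in $w$, $q$, $\tau$ and $1/\varepsilon$.
\item[(ii)] A deterministic algorithm, given $B$, computes in time polynomial in $B$ a list which fools all read-once branching programs of length and width $B$ with error $1/B$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (ii), and put $L=\lceil C\tau\varepsilon^{-2}\log(w/\varepsilon)\rceil$. Call $v\in\Sigma^L$ \emph{bad} for $(\varphi,x,A)$ if $|\Delta(v;\varphi,x,A)|>\varepsilon/2$. By Lemma~\ref{lem:hoef} a uniform word is bad with probability at most $\varepsilon/(4w)$. Badness is decided by a program of length $Lb$ and width $wq(L+1)$, which stores the state, the digits of the current letter and the number of visits to $A$.

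Take a list which fools these programs with error $\varepsilon/(4w)$, and let $u$ be the concatenation of its entries. Fix $\varphi$ and $A$. The fraction of entries which are bad for at least one $x$ is at most $\varepsilon/2$. Every other entry has local discrepancy at most $\varepsilon/2$, whatever state it starts from. Hence $D(u)\le\varepsilon$.

Assume (i). We may suppose that $B\ge2$ is a power of two. Let $q=2B$, and write a letter as a pair $(\rho,\delta)$ with $0\le\rho<B$ and a bit $\delta$. Call it a \emph{restart} if $\rho=0$. Given a program, form a chain whose states are its nodes and one idle state. A restart leads from every state to the initial node. Any other letter advances the program by the bit $\delta$, except that it leads from the last layer, and from the idle state, to the idle state.

All trajectories merge at the first restart, so this chain belongs to $\cC(2B^2,2B,2B)$. The last layer has stationary mass $p=B^{-1}(1-1/B)^B\ge1/(4B)$. If the program accepts with probability $a$, its accepting nodes have mass $pa$.

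Compute a driver $u\in\Sigma^n$ for this class with $\varepsilon=1/(16B^2)$. For each restart in $u$ which is followed by $B$ letters that are not restarts, put the bits of these $B$ letters on the list. The list does not depend on the program. Start the chain in the idle state. Then the entries of the list correspond to the visits to the last layer, and the accepted entries to the visits to accepting nodes. Their numbers are within $\varepsilon n$ of $pn$ and $pan$, respectively. So the accepted fraction is within $2\varepsilon/(p-\varepsilon)\le1/B$ of $a$.
\end{proof}

Using Nisan's list in the first half of the proof gives an unconditional construction.

\begin{corollary}
For $\varepsilon\in(0,1/2]$ a driver with $D(u)\le\varepsilon$ can be computed deterministically in time
\[
\exp\Big(C\log\frac{wq\tau}{\varepsilon}\cdot\log\frac{\tau\log(wq)}{\varepsilon}\Big).
\]
\end{corollary}

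\appendix

\section{Proof of Lemma~\ref{lem:hoef}}\label{app:hoef}

Let $X$ be the number of visits to $A$. By \eqref{eq:mix},
\[
|\E X-n\pi(A)|\le\sum_{j\ge1}2^{-\lfloor j/\tau\rfloor}\le2\tau .
\]
Reveal the letters in $\lceil n/\tau\rceil\le2n/\tau$ blocks of length at most $\tau$. Given the earlier blocks, the choice of a block changes the number of visits inside it by at most $\tau$. By \eqref{eq:mix} it changes the expected number of later visits by at most $2\tau$. So each increment of the Doob martingale of $X$ lies, conditionally, in an interval of length $3\tau$. The Azuma--Hoeffding inequality gives $\P(|X-\E X|\ge nt)\le2\exp(-2n^2t^2/(18n\tau))$.\qed

\section{Proof of Lemma~\ref{lem:sketch}}\label{app:sketch}

Put $B_0=B_r=1$ and $B_i=2r$ for $0<i<r$. A node of layer $i$ is a pair of a bucket $y\in\{1,\dots,B_i\}$ and a sign. The initial node is $(1,+1)$. For each $1\le i\le r$, each bucket $y$ of layer $i-1$ and each letter $a$, choose independently a uniform bucket $g_i(y,a)$ of layer $i$ and a uniform sign $\epsilon_i(y,a)$. On reading $a$, the reader moves to the bucket $g_i(y,a)$ and multiplies its sign by $\epsilon_i(y,a)$. It outputs the final sign. Its size is at most $4r^2$.

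Put $\mu_0(1,p)=\mu(p)$, and for $p\in\Sigma^{r-i}$ define
\[
\mu_i(y',p)=\sum_{(y,a):\,g_i(y,a)=y'}\epsilon_i(y,a)\,\mu_{i-1}(y,ap).
\]
Then $\mu_r$ is the number $X=\sum_p\sigma(p)\mu(p)$. Let $Y_i=\|\mu_i\|_2^2$. For $\alpha=(y,a)$ let $f_\alpha$ be the vector $p\mapsto\mu_{i-1}(y,ap)$. Then $\sum_\alpha\|f_\alpha\|_2^2=Y_{i-1}$ and
\[
Y_i=Y_{i-1}+2\sum_{\alpha<\alpha'}\epsilon_i(\alpha)\epsilon_i(\alpha')\,1_{g_i(\alpha)=g_i(\alpha')}\,\langle f_\alpha,f_{\alpha'}\rangle .
\]
Given the earlier layers, the terms of the sum are centred and uncorrelated. So $Y_i$ has conditional mean $Y_{i-1}$ and conditional variance
\[
\frac4{B_i}\sum_{\alpha<\alpha'}\langle f_\alpha,f_{\alpha'}\rangle^2\le\frac2{B_i}Y_{i-1}^2 .
\]
It follows that $\E X^2=\|\mu\|_2^2$ and $\E X^4\le3(1+1/r)^{r-1}\|\mu\|_2^4\le9\|\mu\|_2^4$. H\"older's inequality $(\E X^2)^3\le(\E|X|)^2\,\E X^4$ completes the proof.\qed

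\section{Proof of Lemma~\ref{lem:mom}}\label{app:mom}

Write $F=\sum_{j=1}^Na_j\chi_j$, allowing $a_j=0$, and let $\epsilon_1,\dots,\epsilon_N$ be independent uniform signs. The mean of a product of characters is $0$ or $1$, and it is $1$ if every index occurs an even number of times. Expanding the power therefore gives
\[
\E F^{2m}\ge\E\Big(\sum_ja_j\epsilon_j\Big)^{2m}\ge N^{-2m}\,\E\Big(\sum_j\epsilon_j\Big)^{2m}.
\]
The second inequality holds because the middle term is a convex symmetric function of $(a_1,\dots,a_N)$. For $m=1$ we get $\E F^2\ge1/N$. Since $|F|\le1$, the first assertion follows.

For $1\le m\le N$ we keep only the terms in which $m$ distinct indices occur twice each. This gives
\[
\E F^{2m}\ge N^{-2m}\binom Nm\frac{(2m)!}{2^m}\ge N^{-2m}\Big(\frac Nm\Big)^m\Big(\frac{2m^2}{e^2}\Big)^m\ge\Big(\frac m{4N}\Big)^m .
\]
Take $m=\min\{N,\lfloor\gamma/(2\log(4N))\rfloor\}\ge1$. Then $(m/(4N))^m\ge e^{-\gamma/2}\ge4e^{-\gamma}$, so the complement of $\cH$ accounts for at most half of this lower bound. Hence some $h\in\cH$ satisfies $|F(h)|\ge\sqrt{m/(8N)}$, which proves the second assertion.\qed

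\end{document}
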